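# A Path-Following Algorithm for Monotone Weighted Linear Complementarity Problems with an Iteration Bound Governed by the Coupling Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard iteration bounds for monotone weighted linear complementarity problems grow like the square root of the dimension \(n\). Large problems, however, often consist of many small blocks joined by a few links. Suppose that the matrix is monotone and is given as a block diagonal matrix with blocks of order at most \(b\) plus a matrix of rank at most \(k\). Suppose also that the problem has a solution of known bounded norm. We give a Newton-type algorithm that, for every weight vector, finds an \(\varepsilon\)-solution in \(O(\sqrt{kb}\,\ln^7(2n)\ln(2n/\varepsilon))\) iterations. Each iteration solves one Newton system and updates a vector of artificial weights, at a cost linear in \(n\) in exact arithmetic. More generally, for a fixed number \(h\) of nested levels of monotone coupling, of ranks \(k_1,\dots,k_h\), the factor \(\sqrt n\) is replaced by \(\sqrt{k_1\cdots k_h}\,\ln^{2h+3}(2n)\). For stochastic linear programs with a fixed number of stages, the bound depends only polylogarithmically on the number of scenarios. For linear Fisher markets with \(n_c\) buyers and \(n_p\) goods, it is \(\sqrt{\min\{n_c,n_p\}}\) up to logarithmic factors.

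**Keywords:** Weighted complementarity problem, path-following algorithm, iteration complexity, block structure, leverage scores.

## 1. Introduction

Let \(w\in\mathbb R^n_+\), \(q\in\mathbb R^n\), and let \(M\) be a monotone matrix, that is, \(u^\top Mu\ge0\) for all \(u\). The **monotone weighted linear complementarity problem** asks for \((x,y)\) with

\[
(x,y)\ge0,\qquad y=Mx+q,\qquad Xy=w, \tag{1}
\]

where \(X=\operatorname{diag}(x)\). To cover linear programs and market models as well, we use the horizontal form

\[
(x,y)\ge0,\qquad Ex+Fy=a,\qquad Xy=w. \tag{2}
\]

Here \(E,F\in\mathbb R^{n\times n}\) form a **monotone pair**: \(Eu+Fv=0\) implies \(u^\top v\ge0\). Problem (1) is the case \((E,F,a)=(-M,I,q)\). A point is **strictly feasible** if \((x,y)>0\) and \(Ex+Fy=a\).

Potra [1] introduced weighted problems as a model for equilibria. They include the Fisher market [2] and Anstreicher's problem of linear programming with weighted centering [3]. Jiang and Huang [4] gave a smoothing-type algorithm that uses one linear system per iteration and converges whenever a monotone weighted problem is solvable. They proved no iteration bound, and they named large-scale problems as a subject for further work.

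The general bounds contain the factor \(\sqrt n\). This holds for interior-point methods [1, 5] and for the recent polynomial smoothing Newton method for symmetric cone programs [6]. The improvement in [7] concerns the handicap of a sufficient matrix and leaves this factor unchanged for monotone matrices. Block and low-rank structure has mostly been used to make each iteration cheaper [8–10]. For two-stage stochastic programs, the bound of the log-barrier decomposition method [11] grows like the square root of the number of scenarios.

For linear programs, Lee and Sidford [12] replaced \(n\) by the rank of the constraint matrix, up to logarithms. For a program with many blocks, however, both that rank and the dimension of the kernel generally grow in proportion to the number of blocks.

Nested decomposition can avoid this growth for optimization problems. A cutting-plane method [13] on \(k\) linking variables takes about \(k\ln(1/\varepsilon)\) rounds, and each round solves all the block problems. The parallel algorithm of [14] for block-structured linear programs has a logarithmic factor whose exponent grows with \(k\). We know of no single Newton iteration with a bound that is polylogarithmic in the number of blocks, even for linear programs.

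In this paper we give such an iteration for the following structure.

**Definition 1** The pair \((E,F)\) has **coupling ranks** \((k_1,\dots,k_h)\), where \(1\le k_l\le n\), if there are partitions \(\mathcal P_0,\dots,\mathcal P_h\) of \(\mathcal I=\{1,\dots,n\}\) and monotone pairs \((E_0,F_0),\dots,(E_h,F_h)=(E,F)\) such that:

(a) \(\mathcal P_0\) consists of singletons, \(\mathcal P_{l-1}\) refines \(\mathcal P_l\), and \(\mathcal P_h=\{\mathcal I\}\);

(b) \(E_l\) and \(F_l\) are block diagonal with respect to \(\mathcal P_l\);

(c) for \(l\ge1\) and \(A\in\mathcal P_l\), the rows of \([E_l-E_{l-1},\,F_l-F_{l-1}]\) indexed by \(A\) have rank at most \(k_l\).

The decomposition is part of the input. There is no restriction on the number or the sizes of the blocks. Put \(K=k_1\cdots k_h\). For fixed \(h\), we show that

\[
O\big(\sqrt K\,\ln^{2h+3}(2n)\,\ln(2n/\varepsilon)\big)
\]

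iterations suffice for every \(w\ge0\), provided that (2) is solvable and a bound on the norm of some solution is known (Theorem 2). Strict feasibility, strict complementarity and symmetry are not assumed, and no condition number of \((E,F)\) appears.

The algorithm adds to \(w\) a vector of artificial weights that depends on the iterate, and follows the resulting targets as in [15]. Several ingredients come from earlier work. Weights built from leverage scores, and a norm that mixes the Euclidean and maximum norms, are due to Lee and Sidford [12], with roots in [13]. Computing the scores at a slightly distorted scaling, so as to obtain a contraction, is taken from [12, 16]. For \(h=1\) our result extends their bound to weighted and nonsymmetric problems.

The main contribution is the case \(h\ge2\). It rests on a recursive weight function, built from the responses of the lower levels to the links above them. In a norm adapted to the partitions, this function amplifies perturbations by a factor of only \(1+O(1/\ln(2n))\), however large the blocks are (Lemma 5).

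Section 2 describes the algorithm, and Section 3 proves the iteration bounds. Section 4 applies them to stochastic programs, block-angular programs and Fisher markets. Section 5 concludes.

Products, quotients, roots, logarithms and maxima of vectors are taken componentwise, and \(\mathbf 1\) is the vector of ones. The symbol \(\|\cdot\|\) is the Euclidean norm of a vector or the Frobenius norm of a matrix. A *contraction* is a matrix of spectral norm at most one. For \(A\subseteq\mathcal I\), \(\xi_A\) consists of the rows of \(\xi\) indexed by \(A\), and \(g(A)=\sum_{i\in A}g_i\). For \(A\in\mathcal P_l\) and \(j\ge l\), \(A^j\) is the block of \(\mathcal P_j\) that contains \(A\). The letter \(C\) denotes absolute constants.

## 2. A path-following algorithm

Let \(U_l\) be a block diagonal matrix of full column rank with the same range as \([E_l-E_{l-1},F_l-F_{l-1}]\). It has at most \(k_l\) columns for each block of \(\mathcal P_l\). For \(t\in\mathbb R^n\) and \(T=\operatorname{diag}(\exp t)\), define

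\[
S_l=F_lT^{-1}-E_lT,\qquad Q_l=S_l^{-1}(F_lT^{-1}+E_lT),\qquad Z_l=S_{l-1}^{-1}U_l .
\]

Let \(\Pi_l\) be the orthogonal projector onto the range of \(Z_l\). Its diagonal \(\sigma^l=\sigma^l(t)\) is the vector of **leverage scores of level \(l\)**. The matrices \(Q_l\) and \(\Pi_l\) are block diagonal with respect to \(\mathcal P_l\). Moreover,

\[
\|(\Pi_l)_A\|^2=\sigma^l(A)\quad(A\subseteq\mathcal I),\qquad \sigma^l(A)\le k_l\quad(A\in\mathcal P_l). \tag{3}
\]

A dot denotes the derivative with respect to \(t\) in a direction \(d\), and \(D=\operatorname{diag}(d)\).

**Lemma 1** For every \(t\), the following statements hold.

(a) \(S_l\) is nonsingular and \(Q_l\) is a contraction. The equation \(E_lT(u+v)+F_lT^{-1}(u-v)=0\) holds if and only if \(v=Q_lu\).

(b) \(Q_l-Q_{l-1}=\Pi_l(Q_l-Q_{l-1})\).

(c) With \(B_l=(I-\Pi_l)Q_{l-1}D\Pi_l\), we have \(|\dot\sigma^l(A)|\le2\sqrt{\sigma^l(A)}\,\|(B_l)_A\|\) for all \(A\subseteq\mathcal I\).

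**Proof.** The equation in (a) can be written as \(S_lv=(F_lT^{-1}+E_lT)u\). By monotonicity it implies \(\|u\|^2-\|v\|^2\ge0\). Taking \(u=0\) shows that \(S_l\) is nonsingular, and the rest of (a) follows.

Let \(v=Q_lu\). Then \(E_{l-1}T(u+v)+F_{l-1}T^{-1}(u-v)\) lies in the range of \(U_l\). This vector equals \(S_{l-1}(Q_{l-1}-Q_l)u\), which proves (b).

Since \(\dot S_{l-1}=-S_{l-1}Q_{l-1}D\), we have \(\dot Z_l=Q_{l-1}DZ_l\). Differentiating \(\Pi_l=Z_l(Z_l^\top Z_l)^{-1}Z_l^\top\) gives \(\dot\Pi_l=B_l+B_l^\top\). As \(B_l=B_l\Pi_l\), the number \(\dot\sigma^l_i\) is twice the inner product of the \(i\)th rows of \(B_l\) and \(\Pi_l\). The Cauchy–Schwarz inequality and (3) give (c). ∎

We fix the parameters

\[
\gamma=\frac1{200\ln(34n)},\qquad \theta=\frac{\gamma^2}h,\qquad \alpha=e^{-24\gamma},
\]

\[
\lambda_0=1,\qquad \lambda_l=\frac4\gamma\sqrt{\frac{2k_l}\theta}\,\lambda_{l-1},\qquad \eta=\frac{\gamma^2}{\lambda_h},\qquad \zeta=\frac{\eta^2}{\sqrt n}.
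\]

The **weight function** \(g=g(t)\) is defined from the top level down. Start with \(g^{h+1}=\mathbf 1/n\). For \(l=h,\dots,1\) and \(i\in A\in\mathcal P_l\), put

\[
\omega^l_i=\frac\theta{k_l}\,g^{l+1}(A),\qquad g^l_i=g^{l+1}_i+\omega^l_i\sigma^l_i, \tag{4}
\]

and let \(g=g^1\). Thus each block adds a small fraction of the weight it has received from above, and distributes it according to its own leverage scores.

The first algorithm moves from one target to another. All \(n\) components of the target may change at once.

**Algorithm 1 (One phase)**

The input is a strictly feasible point \((x,y)\), a number \(\tau>0\), and vectors \(w',w''\) with

\[
w'\ge\tau\mathbf 1,\qquad \|w''-w'\|_\infty\le\tau/2,\qquad \|\sqrt{xy}-\sqrt{w'}\|_\infty\le\zeta\sqrt\tau. \tag{5}
\]

Set \(t^0=\frac12\ln(x/y)\) and \((\mu,\tilde w)=(\eta^2\tau,w')\). The pair \((\mu,\tilde w)\) follows a schedule in three parts, each with as few steps as possible:

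- \(\mu\) increases to \(n\tau\), with \(\ln\mu\) changing by at most \(\eta\) per step;
- \(\tilde w\) moves along the segment to \(w''\), by at most \(\eta\tau\) per step in the maximum norm;
- \(\mu\) decreases to \(\zeta^2\tau/16\), with \(\ln\mu\) changing by at most \(\eta\) per step.

**Step 1** Compute

\[
t=\tfrac12\ln\frac xy,\quad \hat t=t^0+\alpha(t-t^0),\quad m=\mu\,g(\hat t),\quad c=\tilde w+m,\quad r=\tfrac12\ln\frac c{xy}. \tag{6}
\]

**Step 2** Solve the Newton system

\[
E\Delta x+F\Delta y=0,\qquad \frac{\Delta x}x+\frac{\Delta y}y=2r. \tag{7}
\]

**Step 3** Replace \((x,y)\) by \((x+\Delta x,y+\Delta y)\).

**Step 4** If the schedule is finished, return \((x,y)\). Otherwise advance \((\mu,\tilde w)\) by one step and go to Step 1.

**Algorithm 2 (The complete method)**

The input is a strictly feasible point \((x^0,y^0)\) and \(\varepsilon>0\). Set \(w^0=x^0y^0\), \(\Omega=\max\{\|w^0\|_\infty,\|w\|_\infty\}\) and \(\tau=\min_iw^0_i\). Each phase starts from the point returned by the preceding one.

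**Step 1** While \(\tau<\Omega\): put \(\tau^+=\min\{3\tau/2,\Omega\}\), run Algorithm 1 with \(w'=\max\{w^0,\tau\mathbf 1\}\) and \(w''=\max\{w^0,\tau^+\mathbf 1\}\), and set \(\tau=\tau^+\).

**Step 2** While \(\tau>\varepsilon^2/(64\Omega)\): put \(\tau^+=\tau/2\), run Algorithm 1 with \(w'=\max\{w,\tau\mathbf 1\}\) and \(w''=\max\{w,\tau^+\mathbf 1\}\), and set \(\tau=\tau^+\).

An *iteration* is one pass through Steps 1–4 of Algorithm 1. No line search is used.

**Lemma 2** (a) A phase has at most

\[
\Phi=(C\sqrt h)^h\,\sqrt K\,\ln^{2h+3}(2n) \tag{8}
\]

iterations.

(b) Let \(\bar k=k_1+\dots+k_h\). If the updates in Definition 1(c) are given in factored form, an iteration takes \(O(n\bar k^2)\) arithmetic operations and \(O(n)\) evaluations of elementary functions.

**Proof.** The schedule has \(O(\eta^{-1}\ln(n/\eta))\) steps. Here \(\eta^{-1}=(4\sqrt{2h})^h\gamma^{-2h-2}\sqrt K\). Since \(k_l\le n\), we have \(\ln(n/\eta)\le Ch^2\ln(2n)\). This gives (a).

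Write \(S_l=S_{l-1}+U_lN_l^\top\), where \(N_l\) has the same block shape as \(U_l\). The Sherman–Morrison–Woodbury formula gives

\[
S_l^{-1}=\big[I-Z_l(I+N_l^\top Z_l)^{-1}N_l^\top\big]S_{l-1}^{-1}.
\]

Starting from the diagonal matrix \(S_0\), apply this formula for \(l=1,\dots,h\) to \(U_{l+1},\dots,U_h\) and to one right-hand side. At most \(\bar k+1\) of these columns are nonzero on a block of \(\mathcal P_l\). Level \(l\) therefore costs \(O(nk_l\bar k)\), including the computation of \(\sigma^l\) from \(Z_l\). One such elimination at \(\hat t\) gives the weights. A second one at \(t\) solves (7), which reduces to a system with matrix \(S_h\) by (14) below. ∎

## 3. Global convergence and complexity

For \(m>0\) and \(A\in\mathcal P_l\), put \(\nu_l(A)=\sqrt{m(A)}/\lambda_l\). Define

\[
\|\xi\|_{[m]}=\max_{0\le l\le h}\ \max_{A\in\mathcal P_l}\frac{\|\xi_A\|}{\nu_l(A)},\qquad
\Gamma(t,m)=\max_{0\le l\le h}\ \max_{A\in\mathcal P_l}\ \sum_{j>l}\sqrt{\sigma^j(A)}\,\frac{\nu_j(A^j)}{\nu_l(A)},
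\]

where the scores are evaluated at \(t\). The norm is monotone in \(|\xi|\), and \(\Gamma\) is unchanged when \(m\) is multiplied by a positive scalar. Directly from the definitions,

\[
|\xi|\le\sqrt m\,\|\xi\|_{[m]},\qquad \|\sqrt m\|_{[m]}=\lambda_h, \tag{9}
\]

\[
\sum_{j>l}\sqrt{\sigma^j(A)}\,\|\xi_{A^j}\|\le\Gamma(t,m)\,\nu_l(A)\,\|\xi\|_{[m]}\qquad(A\in\mathcal P_l). \tag{10}
\]

**Lemma 3** Let \(W=Q_p\) with \(0\le p\le h\), or \(W=(I-\Pi_p)Q_{p-1}\) with \(1\le p\le h\). For every \(A\in\mathcal P_l\) and every matrix \(\xi\) with \(n\) rows,

\[
\|(W\xi)_A\|\le\|\xi_A\|+2\sum_{l<j\le p}\sqrt{\sigma^j(A)}\,\|\xi_{A^j}\|.
\]

In particular, \(\|Q_h\xi\|_{[m]}\le(1+2\Gamma(t,m))\|\xi\|_{[m]}\).

**Proof.** If \(p\le l\), then \(W\) is a contraction that is block diagonal with respect to \(\mathcal P_l\), and the claim is immediate. Let \(p>l\). By Lemma 1(b),

\[
Q_p=Q_l+\sum_{l<j\le p}\Pi_j(Q_j-Q_{j-1}).
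\]

By (3), \(\|(\Pi_j\xi')_A\|\le\sqrt{\sigma^j(A)}\,\|\xi'_{A^j}\|\) for any \(\xi'\). The matrix \(Q_j-Q_{j-1}\) is block diagonal with respect to \(\mathcal P_j\) and has spectral norm at most 2. This proves the estimate for \(Q_p\).

For the second choice of \(W\), apply this estimate to \(Q_{p-1}\) and add \(\|(\Pi_pQ_{p-1}\xi)_A\|\le\sqrt{\sigma^p(A)}\,\|\xi_{A^p}\|\). The last assertion follows from (10). ∎

The weights are computed at \(\hat t\), whereas the Newton system is formed at \(t\). The next lemma connects the two.

**Lemma 4** If \(\Gamma(\hat t,m)\le1/2\) and \(\|t-\hat t\|_\infty\le1/8\), then \(\Gamma(t,m)\le2\Gamma(\hat t,m)\).

**Proof.** Keep \(m\) fixed and move from \(\hat t\) to \(t\) in unit time, with \(d=t-\hat t\). Let \(A\in\mathcal P_l\) and \(j>l\). The function \(\sqrt{\sigma^j(A)}=\|(\Pi_j)_A\|\) is Lipschitz on the segment. By Lemma 1(c), its derivative is at most \(\|(B_j)_A\|\) almost everywhere. Lemma 3 and (3) give

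\[
\begin{aligned}
\|(B_j)_A\|&\le\|(Q_{j-1}D\Pi_j)_A\|+\|(\Pi_j)_AQ_{j-1}D\Pi_j\|\\
&\le2\|d\|_\infty\Big(\sqrt{\sigma^j(A)}+\sum_{l<p<j}\sqrt{\sigma^p(A)}\sqrt{\sigma^j(A^p)}\Big).
\end{aligned}
\]

Multiply by \(\nu_j(A^j)/\nu_l(A)\) and sum over \(j\). In the double sum, factor this ratio through \(\nu_p(A^p)\). We obtain \(\dot\Gamma\le\frac14(\Gamma+\Gamma^2)\) almost everywhere. Thus \(\dot\Gamma\le\Gamma/2\) as long as \(\Gamma\le1\). Since \(e^{1/2}<2\), this condition holds on the whole segment, and the lemma follows. ∎

We now prove the main property of the weight function.

**Lemma 5** Let \(g=g(t)\).

(a) \(g\ge\mathbf 1/n\), \(g(\mathcal I)\le2\) and \(\Gamma(t,g)\le\gamma/2\).

(b) For every direction \(d\),

\[
\Big\|\frac{\dot g}{2\sqrt g}\Big\|_{[g]}\le(1+3\gamma)\,\|\sqrt g\,d\|_{[g]} .
\]

**Proof.** (a) By (3) and (4), \(g^l(A)\le(1+\theta)g^{l+1}(A)\) whenever \(A\in\mathcal P_j\) and \(l\le j\). Since \((1+\theta)^h\le2\), it follows that \(g(A)\le2g^{j+1}(A)\) for \(A\in\mathcal P_j\). In particular \(g(\mathcal I)\le2\).

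For \(A\in\mathcal P_l\) and \(j>l\), we therefore have

\[
g(A)\ge\frac\theta{k_j}\,g^{j+1}(A^j)\,\sigma^j(A)\ge\frac\theta{2k_j}\,g(A^j)\,\sigma^j(A).
\]

The \(j\)th term in the definition of \(\Gamma\) is thus at most

\[
\sqrt{\frac{2k_j}\theta}\,\frac{\lambda_l}{\lambda_j}=\frac\gamma4\,\frac{\lambda_l}{\lambda_{j-1}}.
\]

As \(\lambda_j\ge2\lambda_{j-1}\), these terms add up to at most \(\gamma/2\).

(b) Define nonnegative vectors \(\varphi,\chi,\psi\) by

\[
\varphi_i^2=\sum_{j=1}^h\omega^j_i\,\|(B_j)_{\{i\}}\|^2,\qquad
\chi_i^2=\sum_{j=1}^h\sigma^j_i\,\frac{(\dot\omega^j_i)^2}{4\omega^j_i},\qquad \psi=\varphi+\chi .
\]

The vector \(\varphi\) accounts for the change of the scores, and \(\chi\) for the change of their coefficients. Differentiate \(g^p_i=1/n+\sum_{j\ge p}\omega^j_i\sigma^j_i\). Lemma 1(c) and the Cauchy–Schwarz inequality give

\[
|\dot g^p_i|\le2\sqrt{g^p_i}\,\psi_i\qquad(1\le p\le h+1). \tag{11}
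\]

It is therefore enough to bound \(\|\psi\|_{[g]}\). Fix \(A\in\mathcal P_l\).

First, we estimate \(\varphi\). Put \(\xi^p=\operatorname{diag}(\sqrt{\omega^p})D\Pi_p\) and \(W_p=(I-\Pi_p)Q_{p-1}\). The vector \(\omega^p\) is constant on the blocks of \(\mathcal P_p\), so \(\operatorname{diag}(\sqrt{\omega^p})\) commutes with \(W_p\). Hence

\[
\|\varphi_A\|^2=\sum_p\|(W_p\xi^p)_A\|^2 .
\]

For every set \(A'\),

\[
\sum_p\|\xi^p_{A'}\|^2=\sum_{i\in A'}(g_i-1/n)\,d_i^2\le\|(\sqrt g\,d)_{A'}\|^2 .
\]

Apply Lemma 3 for each \(p\), and then Minkowski's inequality in \(p\). This yields

\[
\|\varphi_A\|\le\|(\sqrt g\,d)_A\|+2\sum_{j>l}\sqrt{\sigma^j(A)}\,\|(\sqrt g\,d)_{A^j}\|.
\]

By (10) and part (a), \(\|\varphi\|_{[g]}\le(1+\gamma)\|\sqrt g\,d\|_{[g]}\).

Second, we estimate \(\chi\). For \(i\in A'\in\mathcal P_j\), (4) and (11) imply

\[
\frac{(\dot\omega^j_i)^2}{4\omega^j_i}=\frac\theta{k_j}\,\frac{\dot g^{j+1}(A')^2}{4g^{j+1}(A')}\le\frac\theta{k_j}\,\|\psi_{A'}\|^2 .
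\]

For \(j\le l\), the set \(A\) is a disjoint union of blocks \(A'\in\mathcal P_j\), each with \(\sigma^j(A')\le k_j\). For \(j>l\), it lies in \(A^j\). Therefore

\[
\|\chi_A\|^2\le l\theta\,\|\psi_A\|^2+\sum_{j>l}\sigma^j(A)\,\|\psi_{A^j}\|^2 .
\]

Since \(l\theta\le\gamma^2\), (10) and part (a) give \(\|\chi\|_{[g]}\le\frac32\gamma\|\psi\|_{[g]}\).

Combining the two estimates, we obtain

\[
\|\psi\|_{[g]}\le\frac{1+\gamma}{1-3\gamma/2}\,\|\sqrt g\,d\|_{[g]}\le(1+3\gamma)\|\sqrt g\,d\|_{[g]}. \qquad ∎
\]

For \(c\ge m>0\), define the local norm

\[
\|d\|_{c,m}=\|\sqrt c\,d\|_{[m]}.
\]

By (9) and the monotonicity of the norm,

\[
\|d\|_\infty\le\|d\|_{c,m},\qquad \|d^2\|_{c,m}\le\|d\|_{c,m}^2. \tag{12}
\]

If every component of \(\ln\sqrt{c'/c}\) and \(\ln\sqrt{m'/m}\) has absolute value at most \(\beta\), then

\[
e^{-2\beta}\|d\|_{c,m}\le\|d\|_{c',m'}\le e^{2\beta}\|d\|_{c,m}. \tag{13}
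\]

**Lemma 6** Let \((x,y)\) be strictly feasible, and suppose that the quantities in (6) satisfy

\[
\delta:=\|r\|_{c,m}\le\gamma,\qquad \|t-\hat t\|_\infty\le1/8.
\]

Then (7) has a unique solution, and the new point \((x^+,y^+)\) is strictly feasible. If \(c^+,m^+,r^+\) are computed at the new point with the same \((\mu,\tilde w)\), then

\[
\|r^+\|_{c^+,m^+}\le(1-3\gamma)\delta .
\]

**Proof.** First, we bound the step. Let \(v=\sqrt{xy}\), so that \(x=Tv\) and \(y=T^{-1}v\). Write \(\Delta x=x(r+s)\) and \(\Delta y=y(r-s)\). By Lemma 1(a), system (7) is equivalent to

\[
vs=Q_h(t)\,(vr). \tag{14}
\]

Lemmas 5(a) and 4 give \(\Gamma(t,m)\le\gamma\). Also \(v=\sqrt c\,\exp(-r)\) and \(\|r\|_\infty\le\gamma\). Lemma 3 now yields

\[
\|s\|_{c,m}\le e^{2\gamma}(1+2\gamma)\delta\le e^{4\gamma}\delta .
\]

In particular \(|r\pm s|\le\frac12\mathbf 1\), so the new point is strictly feasible.

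Since \(|\ln(1+z)-z|\le z^2\) for \(|z|\le1/2\), we have

\[
\ln(v^+/v)=r+\epsilon_1,\qquad t^+-t=s+\epsilon_2,\qquad |\epsilon_1|,|\epsilon_2|\le r^2+s^2 .
\]

By (12), both error vectors have local norm at most \(3\gamma\delta\). The displacement \(d=\hat t^+-\hat t=\alpha(t^+-t)\) therefore satisfies

\[
\|d\|_{c,m}\le\alpha e^{7\gamma}\delta=e^{-17\gamma}\delta. \tag{15}
\]

Second, we bound the movement of the target. For \(0\le\rho\le1\), let \(m_\rho=\mu g(\hat t+\rho d)\) and \(c_\rho=\tilde w+m_\rho\). We have \(c_\rho\ge m_\rho\) and \(|\partial_\rho\sqrt{c_\rho}|\le|\partial_\rho\sqrt{m_\rho}|\). Lemma 5(b) and (9) show that

\[
\max\Big\{\|\partial_\rho\ln\sqrt{c_\rho}\|_{c_\rho,m_\rho},\ \|\partial_\rho\ln\sqrt{m_\rho}\|_\infty\Big\}\le e^{3\gamma}\|d\|_{c_\rho,m_\rho}.
\]

Suppose that \(\ln\sqrt{c_\rho}\) and \(\ln\sqrt{m_\rho}\) have so far moved by at most \(\gamma\) in the maximum norm. By (13) and (15), the right-hand side is then at most \(e^{-12\gamma}\delta<\gamma\). By (12) and continuity, the supposition holds for all \(\rho\in[0,1]\). Integrating and using (13) once more, we get

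\[
\|\ln\sqrt{c^+/c}\|_{c,m}\le e^{-10\gamma}\delta .
\]

Third, we have \(r^+=\ln\sqrt{c^+/c}-\epsilon_1\). Hence

\[
\|r^+\|_{c^+,m^+}\le e^{2\gamma}(e^{-10\gamma}+3\gamma)\delta\le(1-3\gamma)\delta,
\]

where the last inequality uses \(\gamma\le1/100\). ∎

**Lemma 7** Under (5), Algorithm 1 is well defined and all its iterates are strictly feasible. Its output satisfies

\[
\|\sqrt{xy}-\sqrt{w''}\|_\infty\le\zeta\sqrt{\tau/2}.
\]

**Proof.** We show by induction that \(\|r\|_{c,m}\le\gamma\) at every execution of Step 1. Let \(v=\sqrt{xy}\), and let \(v^0\) be its value at the start of the phase.

First, we check the initial point. There \(\eta^2\tau/n\le m_i\le2\eta^2\tau\), so (5) gives

\[
|\sqrt c-v|\le\frac m{2\sqrt\tau}+\zeta\sqrt\tau\,\mathbf 1\le2\eta\sqrt m .
\]

It follows that \(\sqrt c\,|r|\le4\eta\sqrt m\). By (9), \(\|r\|_{c,m}\le4\eta\lambda_h=4\gamma^2\le\gamma\).

Second, we show that \(\|r\|_{c,m}\le\gamma\) implies the other hypothesis of Lemma 6. By (9), \(|v-\sqrt c|\le2\sqrt c\,|r|\le2\gamma\sqrt m\). Hence

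\[
|v-\sqrt{\tilde w}|\le2\sqrt m. \tag{16}
\]

Throughout the phase, \(m(\mathcal I)\le2n\tau\), \(\tilde w\ge\frac\tau2\mathbf 1\) and \(\|\sqrt{\tilde w}-\sqrt{w'}\|_\infty\le\sqrt\tau/2\). Together with (5) and (16), these bounds give

\[
\|v-v^0\|\le4\sqrt{n\tau},\qquad 2v_iv^0_i\ge\sqrt2\,e^{-\gamma}(1-\zeta)\tau\ge\tau .
\]

Monotonicity, applied to the current and the initial point, reads

\[
\sum_i2v_iv^0_i\big(\cosh(t_i-t^0_i)-1\big)\le\|v-v^0\|^2 .
\]

Thus \(\cosh(t_i-t_i^0)\le17n\) and \(\|t-t^0\|_\infty\le\ln(34n)\). Consequently

\[
\|t-\hat t\|_\infty=(1-\alpha)\|t-t^0\|_\infty\le24\gamma\ln(34n)<1/8 .
\]

Lemma 6 applies, and after Step 3 the residual has local norm at most \((1-3\gamma)\gamma\).

Third, we advance the schedule at the new point. Let \(c,m\) be the values before this change, and \(c',m'\) those after it. If \(\mu\) changes, then \(|c'-c|\le2\eta m\). The same holds if \(\tilde w\) changes, because then \(\mu=n\tau\) and \(m\ge\tau\mathbf 1\). In both cases

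\[
\sqrt c\,\big|\ln\sqrt{c'/c}\big|\le2\eta\sqrt m,
\]

and (13) holds with \(\beta=2\eta\). The new residual has norm at most

\[
e^{4\eta}\big((1-3\gamma)\gamma+2\eta\lambda_h\big)=e^{4\eta}(1-\gamma)\gamma\le\gamma .
\]

This completes the induction.

At the output point, (16) holds with \(\tilde w=w''\) and \(m_i\le2\mu=\zeta^2\tau/8\). This is the asserted bound. ∎

**Theorem 1** Suppose that \((E,F)\) has coupling ranks \((k_1,\dots,k_h)\) and that \((x^0,y^0)\) is strictly feasible. For every \(w\ge0\) and \(0<\varepsilon\le\Omega\), Algorithm 2 returns a strictly feasible point with \(\|Xy-w\|_\infty\le\varepsilon\). The number of iterations is at most

\[
C\,\Phi\,\ln\frac{2\Omega^2}{\varepsilon\,\min_ix^0_iy^0_i},
\]

where \(\Phi\) is given by (8).

**Proof.** The first two conditions in (5) hold in every phase by construction. The third holds in the first phase because \(w'=x^0y^0\). In each later phase, \(w'\) is the vector \(w''\) of the preceding one. This includes the passage from Step 1 to Step 2, where both equal \(\Omega\mathbf 1\). Since \(\tau^+\ge\tau/2\), Lemma 7 gives the third condition again.

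At termination,

\[
\|\sqrt{xy}-\sqrt w\|_\infty\le(1+\zeta)\sqrt\tau\le2\sqrt\tau .
\]

Hence \(\|Xy-w\|_\infty\le8\sqrt{\tau\Omega}\le\varepsilon\). The number of phases is \(O(1+\ln(\Omega/\min_iw_i^0)+\ln(\Omega/\varepsilon))\), and Lemma 2(a) completes the proof. ∎

We next replace strict feasibility by solvability, the assumption used in [4], together with a bound on a solution. The proof uses one artificial variable, in the manner of [5].

**Theorem 2** Suppose that \((E,F)\) has coupling ranks \((k_1,\dots,k_h)\). Suppose that (2) has a solution \((x^*,y^*)\) with \(\|x^*+y^*\|_1\le R\), where \(R>0\) is known. Let \(0<\varepsilon\le1\). After solving one linear system and performing at most

\[
(C\sqrt h)^h\,\sqrt{k_1\cdots k_h}\;\ln^{2h+3}(2n)\,\ln\frac{2n}\varepsilon
\]

iterations on a problem of dimension \(n+1\), one obtains an **\(\varepsilon\)-solution**, that is, a point with

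\[
Ex+Fy=a,\qquad x,y\ge-\frac{\varepsilon R}n\,\mathbf 1,\qquad \|Xy-w\|_1\le\varepsilon R^2 .
\]

**Proof.** First, we enlarge the problem. Add a complementary pair of scalars \((\xi,\pi)\) with weight zero, and impose

\[
E(x-\xi\mathbf 1)+F(y-\xi\mathbf 1)=a,\qquad \pi+\mathbf 1^\top(x+y)-n\xi=2(n+1)R. \tag{17}
\]

The difference of two points satisfying (17) obeys

\[
0\le(\Delta x-\Delta\xi\mathbf 1)^\top(\Delta y-\Delta\xi\mathbf 1)=\Delta x^\top\Delta y+\Delta\xi\,\Delta\pi .
\]

So the enlarged pair is monotone. For \(l<h\), extend \((E_l,F_l)\) by a singleton block with entries \((0,1)\). At level \(h\), one further row and one further column are changed, so \(k_h\) increases by at most 2.

Second, we find a starting point. By Lemma 1(a), the system \((E-F)\bar x=a\) has a unique solution. Monotonicity, applied to \((\bar x,-\bar x)\) and \((x^*,y^*)\), gives

\[
\big\|\bar x-\tfrac12(x^*-y^*)\big\|\le\tfrac12\|x^*+y^*\| .
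\]

Hence \(\|\bar x\|\le R\). The point

\[
x=2R\mathbf 1+\bar x,\qquad y=2R\mathbf 1-\bar x,\qquad \xi=\pi=2R
\]

is strictly feasible for (17), and all its products lie in \([3R^2,4R^2]\). Also \(\|w\|_\infty\le R^2/4\).

Put \(\varepsilon'=\varepsilon R^2/3\) and apply Theorem 1 with accuracy \(\varepsilon'/(n+1)\). Within the stated number of iterations, we obtain a strictly feasible point of (17) with

\[
\|Xy-w\|_1+\xi\pi\le\varepsilon' .
\]

Third, we return to (2). The point \((x^*,y^*)\) satisfies (17) with \(\xi^*=0\) and some \(\pi^*\ge(2n+1)R\). Monotonicity and the inequality \(x_iy_i^*+x_i^*y_i\ge2\sqrt{w_ix_iy_i}\) give

\[
\xi\pi^*\le\xi\pi+\sum_i\big(\sqrt{x_iy_i}-\sqrt{w_i}\big)^2\le\varepsilon' .
\]

Thus \(\xi\le\varepsilon'/((2n+1)R)\). The point \((x-\xi\mathbf 1,y-\xi\mathbf 1)\) satisfies the linear equations of (2) and the required lower bounds. By (17), \(\mathbf 1^\top(x+y)\le2(n+1)R+n\xi\). Its products therefore differ from \(w\), in the norm \(\|\cdot\|_1\), by at most

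\[
\varepsilon'+2(n+1)R\,\xi+2n\xi^2\le3\varepsilon'=\varepsilon R^2 . \qquad ∎
\]

## 4. Applications

In Corollaries 1 and 2, the problem is assumed to be solvable with a known bound \(R\), as in Theorem 2.

**Corollary 1** Let the monotone matrix in (1) be given as \(M=B+N\), where \(B\) is block diagonal with blocks of order at most \(b\), and \(\operatorname{rank}N\le k\) with \(k\ge1\). For every \(w\ge0\), an \(\varepsilon\)-solution is found in

\[
O\big(\sqrt{kb}\,\ln^7(2n)\ln(2n/\varepsilon)\big)
\]

iterations. If \(B\) is diagonal, \(O(\sqrt k\,\ln^5(2n)\ln(2n/\varepsilon))\) iterations suffice. Neither \(B\) nor \(N\) needs to be monotone.

**Proof.** We have \(u^\top Bu\ge0\) on the kernel of \(N\). So the symmetric part of \(B\) has at most \(k\) negative eigenvalues. Its negative part \(B_-\) is positive semidefinite and block diagonal, and has rank at most \(k\). Take \(M_0=0\), \(M_1=B+B_-\), \(M_2=M\) and \((E_l,F_l)=(-M_l,I)\). The coupling ranks are at most \((b,2k)\). If \(B\) is diagonal, start from \(M_0=B+B_-\) and use one level. ∎

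The second bound covers the test matrices \(M=A^\top A\) of [4] and the projective problems of [9].

Now consider linear programming with weighted centering [3]:

\[
\min\ q^\top x-\sum_iw_i\ln x_i\qquad\text{subject to}\quad Hx=a_0,\ \ x\ge0. \tag{18}
\]

For \(w=0\) this is a linear program. Let \(P\) be the orthogonal projector onto \(L=\ker H\). The optimality conditions of (18) have the form (2) with the monotone pair \((E,F)=(P-I,P)\).

**Corollary 2** Theorem 2 applies to the optimality conditions of (18) in the following cases.

(a) *Block-angular programs.* Suppose that, apart from \(k\ge1\) linking equations, the system splits into blocks on disjoint sets of variables, each with at most \(b\ge1\) equations. Then \(h=2\) and \(K\le kb\).

(b) *Stochastic programs.* Suppose that the variables are attached to the nodes of a scenario tree with \(h\) stages, with at most \(d_s\ge1\) variables at each node of stage \(s\). Suppose that each equation involves only one node and its ancestors. Then \(K\le d_1\cdots d_h\), for any branching of the tree.

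**Proof.** Let \(L_0,\dots,L_h=L\) be subspaces such that \(L_l\) is a direct product over the blocks of \(\mathcal P_l\). Suppose that, on each such block, one of \(L_{l-1}\) and \(L_l\) contains the other with codimension at most \(k_l\). Their projectors then differ by rank at most \(k_l\) on that block. Hence the pairs \((P_l-I,P_l)\) satisfy Definition 1.

For (a), take \(L_0=\mathbb R^n\), let \(L_1\) be the kernel of the block equations, and let \(L_2=L\).

For (b), let \(L_l\) consist of the vectors of \(L\) that vanish at stages \(1,\dots,h-l\). For \(l\ge1\), the blocks of \(\mathcal P_l\) are the subtrees rooted at stage \(h-l+1\), together with singletons for the remaining variables. On such a subtree, \(L_{l-1}\) is obtained from \(L_l\) by setting the variables of its root to zero. The codimension is at most \(d_{h-l+1}\). ∎

Finally, consider a linear Fisher market with \(n_c\) buyers and \(n_p\) goods in unit supply. Buyer \(i\) has a budget \(w_i\in(0,1]\) and utilities \(u_{ij}\ge0\), not all zero. As in [1, 2], an equilibrium is a solution of (2) in the nonnegative variables \((z_i,x_{ij})\) and \((\beta_i,y_{ij})\), with free prices \(p_j\):

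\[
\sum_ix_{ij}=1,\quad z_i=\sum_ju_{ij}x_{ij},\quad y_{ij}=p_j-u_{ij}\beta_i,\quad z_i\beta_i=w_i,\quad x_{ij}y_{ij}=0 .
\]

Here \(n=n_c(n_p+1)\).

**Corollary 3** For \(0<\varepsilon\le1\), Algorithm 2 finds a strictly feasible point at which every product equation of the market holds to within \(\varepsilon\), in

\[
O\big(\sqrt{\min\{n_c,n_p\}}\,\ln^7(2n)\ln(2/\varepsilon)\big)
\]

iterations. The bound does not depend on the utilities.

**Proof.** The primal equations are block-angular with \(b=1\) in two ways: either the equations of the buyers or those of the goods can serve as the links. The proof of Corollary 2(a) gives \(h=2\) and \(K=\min\{n_c,n_p\}\). The choice

\[
x_{ij}=\frac1{n_c},\qquad \beta_i=\frac{n_c}{\sum_ju_{ij}},\qquad p_j=2n_c
\]

is strictly feasible, with all products in \([1,2]\). Apply Theorem 1. ∎

Table 1 compares the leading factors, with logarithms omitted. The column for [12] lists linear programs only. Anstreicher [3] improved the classical bound for certain weighted problems by combining the logarithmic and volumetric barriers.

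**Table 1.** Leading factors of the iteration bounds

| Problem | Classical bound | Rank bound [12] | This paper |
|---|---|---|---|
| Problem (1), blocks of order \(b\) plus rank \(k\) | \(\sqrt n\) | – | \(\sqrt{kb}\) |
| Two-stage program: \(k\) first-stage variables, \(N\) scenarios with \(b\) variables each | \(\sqrt{k+Nb}\) | \(\sqrt{k+Nb}\) | \(\sqrt{kb}\) |
| Transportation problem of size \(n_1\times n_2\) | \(\sqrt{n_1n_2}\) | \(\sqrt{n_1+n_2}\) | \(\sqrt{\min\{n_1,n_2\}}\) |
| Linear Fisher market | \(\sqrt{n_cn_p}\) | – | \(\sqrt{\min\{n_c,n_p\}}\) |

## 5. Conclusions

For monotone weighted linear complementarity problems with a fixed number of coupling levels, the number of Newton iterations is bounded by the square root of the product of the coupling ranks, times logarithmic factors. The number of blocks enters only through these logarithms, and each iteration has cost linear in the dimension.

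The results concern affine problems with a given decomposition, in exact arithmetic. The constants are large, and we report no numerical experiments. We do not claim the best total running time for special cases such as transportation problems. The bound deteriorates exponentially with \(h\), so it gives no improvement for general banded matrices, whose natural decomposition has about \(\ln n\) levels. We do not know whether the product \(k_1\cdots k_h\) can be replaced by a polynomial in \(k_1+\dots+k_h\), or whether a similar bound holds for nonlinear monotone blocks.
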